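\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\overline{R}}
\newcommand{\Deb}{\texttt{Debias}}
\newcommand{\DTC}{\texttt{DTC}}
\DeclareMathOperator{\supp}{supp}

\title{Stochastic bandits with vector losses:\\
Exact logarithmic regret without learning the optimal weight}
\author{Claude}
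\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a bandit algorithm serves several objectives, a natural goal is to minimize the largest of their regrets. The optimum is a mixture of arms whose weights depend on arms that it never plays, and the best known bound on the excess over this optimum is $\widetilde O(T^{2/3})$. We show that, for the largest \emph{expected} regret, the excess can be made $(c+o(1))\log T$ on every instance, and we determine the optimal constant $c$. No uniqueness or non-degeneracy assumption is needed, and the result extends to a broad class of convex objectives. The constant is given by a weighted average of Graves--Lai programs, one for each arm of the mixture. This follows from a more general theorem, which characterizes the tame (for instance, semialgebraic) functions $\omega,b$ of the instance for which the expected pull counts can equal $T\omega+b\log T+o(\log T)$. The algorithm replaces an accurate estimate of the optimal weight by an almost unbiased one.
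\end{abstract}

\section{Introduction}

A recommender system or a public policy usually affects several groups, and no single action is best for all of them. \citet{shang2020} model this as a bandit with $K$ arms and $d$ losses. Each loss is measured relative to the arm that is best for it, and the learner minimizes the $\ell^\infty$-norm of the cumulative relative losses. The benchmark is the best mixture of arms, called the optimal weight. They prove that the worst-case regret is of order $T^{2/3}$, up to a logarithmic factor. They leave two questions open: a problem-dependent lower bound on the regret, and objectives other than the maximum.

Table~\ref{tab} shows the difficulty. Its optimal weight is $(0,0,\frac12-\frac{z}{2\delta},\frac12+\frac{z}{2\delta})$. This weight depends on $z$, which can be learned only by pulling the costly arm~1. After $n$ such pulls the weight is known to within $n^{-1/2}$, which suggests a regret of $n+Tn^{-1/2}\geq T^{2/3}$ even on a fixed instance.

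\begin{table}[ht]
\centering
\caption{The instance $\ell(z)$, for fixed $0<\delta\le 1/8$ and $0\le z\le\delta$.}\label{tab}
\begin{tabular}{c|c|c}
\toprule
arms & $\ell^{(1)}$ & $\ell^{(2)}$\\
\midrule
arm 1 & $z$ & $1$\\
arm 2 & $1$ & $0$\\
arm 3 & $1/4-\delta/2$ & $1/4+\delta/2$\\
arm 4 & $1/4+\delta/2$ & $1/4-\delta/2$\\
\bottomrule
\end{tabular}
\end{table}

However, the expected regret of each group is linear in the expected pull counts. It depends on the bias of the estimated weight and not on its variance. We show that $O(\log T)$ pulls on average produce a random weight with bias $O(1/T)$. What remains costly is to make sure that the arms being played belong to the optimal mixture. A learner can reduce even this cost, by drawing one arm from the weight and checking that arm only.

We therefore study the norm of the expected relative losses, which gives the \emph{ex-ante} regret. \citet{shang2020} take the expectation of the norm, which gives the \emph{ex-post} regret. Both are the classical regret when $d=1$, and both have worst-case rate $T^{2/3}$. The change is necessary for a logarithmic theory: no algorithm has ex-post regret $O(T^a)$ on every instance if $a<2/3$ (Proposition~\ref{prop:expost}).

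\paragraph{Related work.}
For a scalar loss, the optimal coefficient of $\log T$ is due to \citet{lai1985} and, for structured models, to \citet{graves1997}. We borrow the pattern of estimating, testing and committing from \citet{lattimore2017} and \citet{dong2023}, where the optimum is a single decision. For mixed optima, \citet{burnetas2017} find the exact constant under a constraint with known costs, so that the weights are known once the support is. Logarithmic bounds for bandits with knapsacks hold under non-degeneracy assumptions \citep{flajolet2015,sankararaman2021,li2021}. There the weights depend locally only on the arms being played, so the difficulty of Table~\ref{tab} does not arise. Known convex functions of the absolute losses are treated by \citet{agrawal2014} and \citet{busa2017}. Pareto regret \citep{drugan2013,guan2026} prescribes no mixture. \citet{tossou2019} obtain the rate $T^{2/3}$ for egalitarian play in repeated games. We know of no earlier bound below $T^{2/3}$ for relative losses.

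Our debiasing step uses the randomized telescoping sums of \citet{rhee2015} and \citet{blanchet2015}. Unbiased estimators with values in a simplex are closely related to Bernoulli factories \citep{keane1994,nacu2005,koskela2025}, which \citet{dughmi2017} brought to mechanism design. \citet{paesleme2026} also repair a biased sampler by a separate correction branch. Using one set of alternatives for each possible output goes back to \citet{degenne2019} in pure exploration.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We characterize the expansions $\E_\ell N=T\omega(\ell)+b(\ell)\log T+o(\log T)$ of the pull counts $N$ that an algorithm can achieve, for arbitrary tame maps $\omega$ and $b$ (Theorem~\ref{thm:main}). The rule $\omega$ may be discontinuous and need not optimize anything.
\item We answer both questions of \citet{shang2020} for the ex-ante regret. We find the optimal coefficient $c(\ell)$ of $\log T$ at every instance, for all tame convex objectives that satisfy a sharpness condition (Theorems~\ref{thm:reglb} and~\ref{thm:regub}). For the $\ell^\infty$-norm the condition always holds and $c(\ell)$ is always finite (Theorem~\ref{thm:linf}). When the primal and dual optima are unique,
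\begin{equation}\label{eq:formula}
c(\ell)=\sum_{j:\,\omega^\star_j>0}\omega^\star_j\,\min_{\eta\in\cC_j(\ell)}\sum_k\eta_k\Delta_k .
\end{equation}
Here $\omega^\star$ is the optimal weight, $\Delta_k$ is the reduced cost of arm $k$, and $\cC_j(\ell)$ is the set of exploration rates that certify that arm $j$ is in the optimal mixture.
\item We also find the optimal constant when the empirical frequencies are required to converge to a unique optimal weight. It can be strictly larger than $c(\ell)$.
\item We give a polynomial-time algorithm that needs only sub-Gaussian noise. It has a finite-time logarithmic ex-ante bound on almost every instance and keeps the worst-case rate $\widetilde O(T^{2/3})$ (Theorem~\ref{thm:finite}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:alloc} characterizes the attainable allocations, through a lower bound and a matching algorithm. Section~\ref{sec:regret} applies this to regret minimization. The finite-time algorithm is in Appendix~\ref{app}.

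\section{Problem formulation}\label{sec:form}

A pull of arm $k$ returns $d$ independent losses with means $\ell_k=(\ell^{(1)}_k,\dots,\ell^{(d)}_k)$. They come from a known one-parameter canonical exponential family, whose members are $1$-sub-Gaussian and are indexed by their mean in an open interval $I$. The model $\ell=(\ell_1,\dots,\ell_K)$ lies in a known class $\Theta\subseteq(I\cap[0,1])^{d\times K}$, which may be this whole set. An algorithm knows the horizon $T\ge7$ and may randomize. We write $N=(N_1,\dots,N_K)$ for its pull counts.

\subsection{Some notations}

Let $\Sigma_K$ be the probability simplex, $e_k$ its vertices and $\one$ the all-one vector. We write $|\cdot|$ for the maximum norm of a vector or matrix, $B(\ell,\rho)$ for its closed balls, and $\|D^qh\|$ for the induced norm of a $q$-th derivative. Let $\kl(x,y)$ be the Kullback--Leibler divergence between the members with means $x$ and $y$, extended by its limit when $x$ is an endpoint of $I$. Sub-Gaussianity gives $\kl(x,y)\ge(x-y)^2/2$. Put $\mathrm{KL}_k(\ell,\ell')\eqdef\sum_i\kl(\ell^{(i)}_k,\ell'^{(i)}_k)$.

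A \emph{batch of size $n$} is the matrix of empirical means of $n$ fresh pulls of every arm. Let $n(\rho)\eqdef\lceil 2\rho^{-2}\log(2dKT^2)\rceil$. By a union bound, for every integer $m\ge0$,
\begin{equation}\label{eq:conc}
\text{a batch of size $2^mn(\rho)$ lies in $B(\ell,2^{-m/2}\rho)$ with probability at least $1-T^{-2}$.}
\end{equation}
To \emph{commit} to $W\in\Sigma_K$ is to draw all remaining arms independently from $W$. Suppose that a procedure takes $\tau$ pulls to compute $W$ and then commits to it, and that it is cut off at time $T$. Then
\begin{equation}\label{eq:commit}
\|\E N-T\,\E W\|_1\le 2\,\E\tau .
\end{equation}

\paragraph{Tameness.}
A set or map is \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{dries1994}. This covers everything described by a finite formula built from polynomials, $\exp$, $\log$, analytic functions restricted to compact boxes, inequalities and quantifiers over the reals. Tame maps can be discontinuous. We assume that $\Theta$ is tame and that $\kl$ is tame on $(I\cap[0,1])^2$. The latter holds for Gaussian and Bernoulli losses, and whenever $[0,1]\subset I$. We use two standard facts \citep[Section~4]{dries1996}.
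\begin{itemize}[leftmargin=*]
\item \emph{Choice.} A tame family of nonempty sets has a tame selection.
\item \emph{Cell decomposition.} Given a tame map and finitely many tame subsets of its domain, the domain has a finite cylindrical partition into $C^3$ cells, compatible with these subsets, such that the map is $C^3$ on each cell. Cells are embedded $C^3$ submanifolds. A cell in $\R^{n+1}$ is a graph, or a band between graphs, of $C^3$ functions over a cell in $\R^n$.
\end{itemize}

\subsection{Regret minimization}

An \emph{objective} is a tame function $F:\Sigma_K\times\Theta\to\R$ such that each $F(\cdot,\ell)$ is convex and Lipschitz. The objective of \citet{shang2020} is
\[
F_\infty(w,\ell)\eqdef\max_{i\in[d]}\sum_kw_k\,\ell^{(i)}_{k|\star},\qquad\text{where}\quad \ell^{(i)}_{k|\star}\eqdef\ell^{(i)}_k-\min_{k'}\ell^{(i)}_{k'} .
\]
Let $F^\star(\ell)$ be the minimum of $F(\cdot,\ell)$ and $\Omega(\ell)$ the set of optimal weights. The cost of a vector of pulls $v\in\R_+^K$ is
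\[
G_\ell(v)\eqdef\|v\|_1\big(F(v/\|v\|_1,\ell)-F^\star(\ell)\big),\qquad G_\ell(0)\eqdef0 .
\]
This function is nonnegative, Lipschitz, convex and positively homogeneous, hence subadditive.

\begin{definition}[regret]
The ex-ante regret is $\bR_T(\ell)\eqdef G_\ell(\E_\ell N)$. The ex-post regret is $R_T(\ell)\eqdef\E_\ell\, G_\ell(N)\ge\bR_T(\ell)$. An algorithm is consistent if $\bR_T(\ell)=o(T^a)$ for all $a>0$ and $\ell\in\Theta$.
\end{definition}

For $F_\infty$, the largest of the $d$ classical expected regrets is exactly $TF^\star(\ell)+\bR_T(\ell)$.

\subsection{Certificates}

A \emph{support map} assigns a nonempty set $S(\ell)\subseteq[K]$ to each model. For a vector $v$, let $v^\out$ be $v$ with the coordinates in $S(\ell)$ set to zero. The model $\ell$ will be clear from the context.

\begin{definition}[certificates]
For $j\in S(\ell)$, let
\begin{align*}
\Alt_j(\ell)&\eqdef\{\ell'\in\Theta:\ \ell'_k=\ell_k\text{ for all }k\in S(\ell),\ \ j\notin S(\ell')\},\\
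\cC_j(\ell)&\eqdef\Big\{\eta\in\R_+^K:\ \eta=\eta^\out,\ \ \sum_k\eta_k\mathrm{KL}_k(\ell,\ell')\ge1\text{ for all }\ell'\in\Alt_j(\ell)\Big\}.
\end{align*}
For a weight $w$ supported in $S(\ell)$, define the Minkowski average and the intersection
\[
\cM(w,\ell)\eqdef\sum_{j:\,w_j>0}w_j\,\cC_j(\ell),\qquad \cC(\ell)\eqdef\bigcap_{j\in S(\ell)}\cC_j(\ell).
\]
\end{definition}

All these sets are convex, and $\cC(\ell)\subseteq\cM(w,\ell)$. They are also \emph{upward closed}: increasing coordinates outside $S(\ell)$ preserves membership. For $Q\subseteq\Theta$, let $\cC^Q_j(\ell)\supseteq\cC_j(\ell)$ be the set obtained by keeping only the alternatives in $Q$.

\section{Attainable allocations}\label{sec:alloc}

No objective appears in this section. We ask which expected pull counts an algorithm can produce.

\subsection{Lower bound on the exploration}

\begin{theorem}\label{thm:lb}
Let $S$ be a support map. Suppose that $\E_\ell N_k=o(T^a)$ for all $a>0$, $\ell\in\Theta$ and $k\notin S(\ell)$. Fix $\ell$ and a sequence of horizons along which $\E_\ell N/T\to w$ and $\E_\ell N^\out/\log T\to\bar\eta\in\R_+^K$. Then $\bar\eta\in\cM(w,\ell)$. If also $N/T\to w$ in probability, then $\bar\eta\in\cC_j(\ell)$ whenever $w_j>0$.
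\end{theorem}

\begin{proof}
Fix $j$ with $w_j>0$, so that $j\in S(\ell)$, and fix $\ell'\in\Alt_j(\ell)$. The log-likelihood ratio of $\ell$ against $\ell'$ is
\[
L=\sum_{k\notin S(\ell)}N_k\mathrm{KL}_k(\ell,\ell')+M .
\]
Here $M$ is the final value of a centered martingale that moves only when an arm outside $S(\ell)$ is pulled. Its increments have bounded conditional variance, so $\E_\ell M^2=O(\log T)$.

As in \citet{garivier2019}, we change measure on a statistic $Z\in[0,1]$. Suppose that $\liminf\E_\ell Z>0$ and $Z\le CN_j/T$ for a constant $C$. Then $\E_{\ell'}Z\le T^{-1+o(1)}$, because $j\notin S(\ell')$. Jensen's inequality for the law with density $Z/\E_\ell Z$ gives
\[
\E_{\ell'}Z=\E_\ell[Ze^{-L}]\ge\E_\ell Z\cdot\exp\big(-\E_\ell[ZL]/\E_\ell Z\big).
\]
Take logarithms and use $|\E_\ell[ZM]|=O(\sqrt{\log T})$. This yields
\begin{equation}\label{eq:com}
\sum_{k\notin S(\ell)}\frac{\E_\ell[ZN_k]}{\E_\ell Z\,\log T}\,\mathrm{KL}_k(\ell,\ell')\ge1-o(1).
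\end{equation}

Let $\eta^j_T\eqdef\E_\ell[N_jN^\out]/(\E_\ell N_j\log T)$. Since $\sum_jN_j=T$, we have coordinatewise
\[
\sum_{j:\,w_j>0}\frac{\E_\ell N_j}{T}\,\eta^j_T\le\frac{\E_\ell N^\out}{\log T}.
\]
So along a subsequence $\eta^j_T\to\eta^j$ for all these $j$, and $\sum_jw_j\eta^j\le\bar\eta$. The subsequence does not depend on $\ell'$, so \eqref{eq:com} with $Z=N_j/T$ shows that $\eta^j\in\cC_j(\ell)$. Upward closure gives $\bar\eta\in\cM(w,\ell)$.

For the last claim, take $Z=\min\{1,N_j/(w_jT)\}$ in \eqref{eq:com}. Then $\E_\ell Z\to1$ and $\E_\ell[ZN_k]\le\E_\ell N_k$.
\end{proof}

\subsection{An almost unbiased weight}

Let $h$ be a $C^3$ map from an open set of matrices to $\R^K$. Let $P_x$ be its Taylor polynomial of degree two at $x$. For a polynomial $P$ of degree at most two, put
\[
\widetilde P(y,y')\eqdef2P\Big(\frac{y+y'}2\Big)-\frac{P(y)+P(y')}2 .
\]
This polar form is affine in each argument, and $\widetilde P(y,y)=P(y)$. Hence $\E\widetilde P(Y,Y')=P(\E Y)$ when $Y$ and $Y'$ are independent and have the same mean.

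\begin{algorithm}[ht]
\caption{$\Deb(h,\rho)$}
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Take three batches $X_0,Y_0,Y_0'$ of size $n=n(\rho)$.
\item Draw a level $m\ge1$ with probability $\pi_m=(2^{5/4}-1)2^{-5m/4}$.
\item Take three batches $X_m,Y_m,Y'_m$ of size $2^mn$ and one batch $X'_m$ of size $2^{m-1}n$.
\item Return $W=\widetilde P_{X_0}(Y_0,Y_0')+\pi_m^{-1}\big(\widetilde P_{X_m}-\widetilde P_{X'_m}\big)(Y_m,Y'_m)$. If this is undefined or outside $\Sigma_K$, return $e_1$.
\end{enumerate}
\end{algorithm}

The expected number of pulls of each arm is $3n+\frac72n\sum_m\pi_m2^m\le30\,n(\rho)$.

\begin{lemma}\label{lem:debias}
Suppose that the values of $h$ sum to one and vanish outside a set $S\subseteq[K]$. Suppose that $h$ is defined on $B(\ell,\rho)$ and that, for some $\gamma>0$,
\[
|h-h(\ell)|\le\gamma\ \text{ and }\ \|D^3h\|\le\gamma\rho^{-3}\ \text{ on }B(\ell,\rho),\qquad \min_{j\in S}h_j(\ell)\ge25\gamma .
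\]
Then the output of $\Deb(h,\rho)$ satisfies $|\E_\ell W-h(\ell)|\le2/T$.
\end{lemma}

\begin{proof}
Let $\rho_m=2^{-m/2}\rho$. Consider first an ideal experiment, in which every batch of size $2^mn$ is conditioned to lie in $B(\ell,\rho_m)$. Given the level, the batches are still independent. Write $\ell+\xi_m$ for the mean of such a batch. Before conditioning, its entries have variance at most $2^{-m}/n\le\rho_m^2/4$. So \eqref{eq:conc} and the Cauchy--Schwarz inequality give $|\xi_m|\le\rho_m/T$.

Put $U_0=P_{X_0}-h(\ell)$, and $U_m=P_{X_m}-P_{X'_m}$ for $m\ge1$. Taylor's theorem gives $|P_x(y)-h(y)|\le\gamma|y-x|^3/(6\rho^3)$ for $x,y\in B(\ell,\rho)$. Since $1+2^3/6\le4$ and $(2^3+(1+\sqrt2)^3)/6\le4$,
\begin{equation}\label{eq:level}
|U_m|\le4\gamma\,2^{-3m/2}\quad\text{on }B(\ell,\rho_m),\qquad m\ge0 .
\end{equation}
The expression in Step~4 equals $h(\ell)+\widetilde U_0(Y_0,Y_0')+\pi_m^{-1}\widetilde U_m(Y_m,Y'_m)$. By \eqref{eq:level} and $\pi_m\ge2^{-5m/4}$, it is within $24\gamma$ of $h(\ell)$. It also sums to one and vanishes outside $S$. So it lies in $\Sigma_K$ and is returned. Therefore
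\[
\E W=h(\ell)+\sum_{m\ge0}\E\,U_m(\ell+\xi_m),
\]
where the $m$-th expectation is over the batches of level $m$.

The batch $X'_m$ has the law of $X_{m-1}$. Hence $\sum_{m\le m'}\E\,U_m(\ell)=\E P_{X_{m'}}(\ell)-h(\ell)$, which tends to zero as $m'\to\infty$. A quadratic bounded by $1$ on $[-1,1]$ is $4$-Lipschitz there. Applying this on the line through $\ell$ and $\ell+\xi_m$ gives
\[
|\E W-h(\ell)|\le\sum_{m\ge0}\frac{16\gamma\,2^{-3m/2}}{T}\le\frac{25\gamma}T\le\frac1T .
\]
Finally, seven batches are used. So the real and ideal experiments can be coupled to agree with probability at least $1-7T^{-2}\ge1-1/T$, and both outputs lie in $\Sigma_K$.
\end{proof}

\subsection{A matching algorithm}

We first work on a compact set of models. Fix a tame support map $S$. A map on $\Theta$ is \emph{regular} on $Q\subseteq\Theta$ if $Q$ is a finite disjoint union of compact pieces, each contained in an embedded $C^3$ submanifold $\Gamma\subseteq\Theta$ on which $S$ is constant and the map is $C^3$.

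The input is a tuple $(\omega,b,\eta^1,\dots,\eta^K)$ that is regular on $Q$. Here $\omega(\ell)\in\Sigma_K$ has support $S(\ell)$, the vector $b(\ell)\in\R^K$ sums to zero, and $\eta^j(\ell)\in\R_+^K$. We require that, for $\ell\in Q$,
\begin{equation}\label{eq:input}
\eta^j(\ell)\in\cC_j^Q(\ell)\ \text{ for all }j\in S(\ell),\qquad b^\out(\ell)=\sum_j\omega_j(\ell)\,\eta^j(\ell).
\end{equation}

\paragraph{Extension.}
Near each point of a piece, a chart gives a $C^3$ retraction onto its submanifold. Compose $(\omega,b)$ with these retractions, using disjoint neighbourhoods for different pieces. Glue the results by a partition of unity, with the constant value $(e_1,0)$ away from $Q$. This extends $\omega$ and $b$ from $Q$ to $C^3$ maps on $\R^{d\times K}$ that are constant outside a compact set. We keep their names. Since we took convex combinations, $\omega$ has values in $\Sigma_K$ and $b$ sums to zero. Moreover, there is $r>0$ such that
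\begin{equation}\label{eq:r}
B(\ell,2r)\subset I^{d\times K}\quad\text{and}\quad\supp\omega(x)=S(\ell)\qquad\text{for all }\ell\in Q,\ x\in B(\ell,2r).
\end{equation}

\paragraph{Sampling rates.}
Fix $\eps\in(0,1/3)$. Let $a^j(\ell)\eqdef\eta^j(\ell)+H\sum_{k\in S(\ell)}e_k$, which is continuous on $Q$. We choose $H$ so large that
\begin{equation}\label{eq:rates}
\sum_ka^j_k(\ell)\,\mathrm{KL}_k(\ell,\ell')\ge1-\eps\qquad\text{for all }\ell,\ell'\in Q\text{ and }j\in S(\ell)\setminus S(\ell').
\end{equation}
Such an $H$ exists. Otherwise, take counterexamples with $H\to\infty$ and a fixed $j$, converging to a pair $(\ell,\ell')$. As $S$ is locally constant on $Q$, we have $j\in S(\ell)\setminus S(\ell')$. We also have $\ell'_k=\ell_k$ for $k\in S(\ell)$ and $\sum_k\eta^j_k(\ell)\mathrm{KL}_k(\ell,\ell')\le1-\eps$. This contradicts \eqref{eq:input}.

\paragraph{The whole picture.}
Algorithm~\ref{alg:dtc}, Draw--Test--Correct (\DTC), has two branches. The main branch explores at nearly the rate of Theorem~\ref{thm:lb}, but it is biased. Let $q(\ell)$ be the expectation of $N/T$ under $\ell\in I^{d\times K}$ when the main branch is run. The learner knows the \emph{function} $q$. The correction branch is run with a small probability $p$, and uses \Deb{} to cancel the bias. For nonempty $S\subseteq[K]$, let $\Pi_S$ be the linear map that sets the coordinates outside $S$ to zero and adds their sum to coordinate $\min S$.

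\begin{algorithm}[ht]
\caption{The algorithm \DTC}\label{alg:dtc}
\textbf{Main branch} (probability $1-p$). Let $n_0=\lceil\sqrt{\log T}\,\rceil$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Take a batch $x$ of size $n_0$. Let $\hat\ell$ be a nearest point to $x$ in $Q$. Draw $J\sim\omega(x)$ and propose $W_0=e_J$. In the \emph{steady variant}, propose $W_0=\omega(x)$ instead.
\item Pull each arm $k$ another $n_k=n_0+\lceil(1+3\eps)a^J_k(\hat\ell)\log T\rceil$ times. Let $y$ be the empirical means of these pulls. The test passes if
\[
\sum_kn_k\mathrm{KL}_k(y,\ell')>(1+\eps)\log T\quad\text{for all $\ell'\in Q$ with }\supp W_0\not\subseteq S(\ell').
\]
\item If the test passes, commit to $W_0$. Otherwise take a batch $y'$ of size $n(r)$. Commit to $W_0$ if $\supp W_0\subseteq\supp\omega(y')$, and to $\omega(y')$ if not.
\end{enumerate}
\textbf{Correction branch} (probability $p$). Take a batch $x$ of size $n(r)$ and let $\hat S=\supp\omega(x)$. Commit to the output of $\Deb(h,\rho)$, where
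\[
h\eqdef\frac1p\,\Pi_{\hat S}\Big(\omega+\frac{\log T}{T}\,b-(1-p)\,q\Big).
\]
\end{algorithm}

\subsection{Analysis of \DTC}

\begin{proposition}\label{prop:dtc}
For every input as above and every $\alpha>0$, there are $\eps,p,\rho$ such that, for all large $T$,
\[
\sup_{\ell\in Q}\big|\E_\ell N-T\omega(\ell)-b(\ell)\log T\big|\le\alpha\log T .
\]
If $\eta^1=\dots=\eta^K$, the steady variant satisfies this bound together with $\sup_{\ell\in Q}\E_\ell|N/T-\omega(\ell)|\le\alpha$.
\end{proposition}

\begin{proof}
The asymptotic estimates below are uniform in $\ell$. Steps 1 and 2 concern the main branch, which does not depend on $p$ or $\rho$. It always commits within $O(\log T)$ pulls.

\emph{Step 1: pulls outside the support.} Let $\ell\in Q$. The matrices $x,\hat\ell,y$ converge to $\ell$ in probability. So, with probability tending to one, $\supp\omega(x)=S(\hat\ell)=S(\ell)$, and $\mathrm{KL}_k(y,\ell')-\mathrm{KL}_k(\hat\ell,\ell')$ is arbitrarily small uniformly in $\ell'\in Q$. Apply \eqref{eq:rates} at $\hat\ell$ with any $j\in\supp W_0\setminus S(\ell')$, and note that $a^j=a^J$ in both variants. Since $(1+3\eps)(1-\eps)>1+\eps$, the test passes with probability tending to one.

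By \eqref{eq:r}, the final weight can charge an arm outside $S(\ell)$ only if $|y'-\ell|>r$ or if
\[
\sum_kn_k\mathrm{KL}_k(y,\ell)>(1+\eps)\log T .
\]
The first event has probability at most $T^{-2}$. Given $(x,J)$, the displayed sum has $dK$ independent terms. By Chernoff's bound, each exceeds $u$ with probability at most $2e^{-u}$. The exponential Markov inequality with parameter $1/(1+\eps)$ therefore bounds the probability of the second event by $(1+2/\eps)^{dK}/T$.

So commitment contributes $O(1)$ expected pulls outside $S(\ell)$, and the batches $x$ and $y'$ contribute $o(\log T)$. For $k\notin S(\ell)$, continuity gives $\E_\ell a^J_k(\hat\ell)\to\sum_j\omega_j(\ell)\eta^j_k(\ell)$. By \eqref{eq:input},
\begin{equation}\label{eq:qout}
T\,q^\out(\ell)=(1+3\eps)\,b^\out(\ell)\log T+o(\log T).
\end{equation}

\emph{Step 2: the bias is small and smooth.} Let $Q^r=\bigcup_{\ell\in Q}B(\ell,r)$. We claim that
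\begin{equation}\label{eq:qsmooth}
\sup_{Q^r}|q-\omega|\to0,\qquad\sup_{Q^r}\|D^3q\|=O(1).
\end{equation}
Let $\Psi$ be a polynomially bounded function of the first $n$ samples of each arm and of independent randomness. Then $\ell\mapsto\E_\ell\Psi$ is smooth, and
\begin{equation}\label{eq:score}
\|D^3\,\E_\ell\Psi\|\le Cn^{3/2}\big(\E_\ell|\Psi|^2\big)^{1/2}\qquad\text{for }\ell\in Q^r .
\end{equation}
To see this, differentiate under the integral. This multiplies $\Psi$ by a sum of terms $L'L'L'$, $L'L''$ and $L'''$, where primes denote partial derivatives of the log-likelihood $L$. Each $L'$ is a centered sum of $n$ independent terms, so its moment norms are $O(\sqrt n)$. Those of $L''$ and $L'''$ are $O(n)$. H\"older's inequality gives \eqref{eq:score}.

Let $\Phi$ be the conditional expectation of $N/T$ given everything up to commitment. In both variants $\E_\ell W_0=\E_\ell\,\omega(x)$, so
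\[
q(\ell)=\E_\ell\,\omega(x)+\E_\ell[\Phi-W_0].
\]
Let $\ell\in Q^r$. By \eqref{eq:r}, the final weight is $W_0$ unless $x$ or $y'$ leaves $B(\ell,r)$. Hence $\E_\ell|\Phi-W_0|^2=O(e^{-n_0r^2/2}+T^{-2}\log^2T)$. By \eqref{eq:score} with $n=O(\log T)$, the second term and its third derivative tend to zero.

The first term tends to $\omega(\ell)$. To bound its third derivative at a point $\ell^0\in Q^r$, let $P$ be the Taylor polynomial of degree two of $\omega$ at $\ell^0$. Then $|(\omega-P)(x)|\le C|x-\ell^0|^3$. So \eqref{eq:score} with $n=n_0$ shows that $D^3\,\E_\ell(\omega-P)(x)$ is $O(1)$ at $\ell^0$. Also, $\E_\ell P(x)$ equals $P(\ell)$ plus $n_0^{-1}$ times a linear combination, with bounded coefficients, of the variances of the losses. These variances are smooth in $\ell$, and $D^3P=0$. This proves \eqref{eq:qsmooth}.

\emph{Step 3: the correction.} Let $\ell\in Q$, $S=S(\ell)$ and $s=(\log T)/T$. We have $\hat S=S$ with probability at least $1-T^{-2}$. From now on, $h$ is the map built with $\hat S=S$. On $B(\ell,r)$ we have $\Pi_S\omega=\omega$, so
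\[
h=\omega+p^{-1}\,\Pi_S\big((1-p)(\omega-q)+sb\big).
\]
By \eqref{eq:qsmooth}, on this ball $h-\omega\to0$ for fixed $p$, and $\|D^3h\|\le C_1/p$ with $C_1$ independent of $p$ and $T$. Set
\[
\gamma=\tfrac1{26}\min\{\omega_j(\ell):\ell\in Q,\ j\in S(\ell)\}>0,\qquad\rho=(\gamma p/C_1)^{1/3}.
\]
For small $p$ we have $\rho\le r$ and $|\omega-\omega(\ell)|\le\gamma/2$ on $B(\ell,\rho)$. Lemma~\ref{lem:debias} then applies for all large $T$. By \eqref{eq:commit}, the expected pull counts in the correction branch are $Th(\ell)+O(p^{-2/3}\log T)$, with a constant independent of $p$.

\emph{Step 4: adding the branches.} Put $u=\omega(\ell)+sb(\ell)-(1-p)q(\ell)$. Then
\[
(1-p)q(\ell)+p\,h(\ell)=\omega(\ell)+sb(\ell)-(u-\Pi_Su).
\]
We have $|u-\Pi_Su|\le K|u^\out|$, and \eqref{eq:qout} gives $|u^\out|\le s\big((3\eps+p)|b(\ell)|+o(1)\big)$. Therefore
\[
\frac{|\E_\ell N-T\omega(\ell)-b(\ell)\log T|}{\log T}\le K(3\eps+p)\max_Q|b|+C_2\,p^{1/3}+o(1),
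\]
where $C_2$ does not depend on $p$. Choose first $\eps$ and then $p$ small enough.

In the main branch of the steady variant, the final weight tends to $\omega(\ell)$ in probability. So $\E_\ell|N/T-\omega(\ell)|\le p+o(1)$, which gives the last claim.
\end{proof}

We now pass from $Q$ to all of $\Theta$, including the models at which $\omega$ jumps. The device is in the spirit of Hodges' superefficient estimator: lower-dimensional cells are treated separately, at a resolution that improves slowly with $T$.

\begin{lemma}\label{lem:cells}
Let $\phi$ be a tame map on $\Theta\times(0,1)$. There are compact sets $Q_1\subseteq Q_2\subseteq\cdots$ with union $\Theta$, and numbers $0<\eps_m<1/m$, such that $\phi(\cdot,\eps_m)$ is regular on $Q_m$. Moreover, there are $A_m\ge1$ such that $A_m\one^\out\in\cC^{Q_m}_j(\ell)$ for all $\ell\in Q_m$ and $j\in S(\ell)$.
\end{lemma}

\begin{proof}
Take a cell decomposition for $\phi$ that is compatible with the level sets of $S$. It projects to a finite partition of $\Theta$ into cells $\Gamma$. The lowest cell above $\Gamma$ has the form $\{(\ell,\eps):\ell\in\Gamma,\ 0<\eps<t_\Gamma(\ell)\}$, with $t_\Gamma$ continuous and positive. Write each $\Gamma$ as an increasing union of compact sets $\Gamma_m$, and let $Q_m=\bigcup_\Gamma\Gamma_m$. Take $\eps_m<1/m$ below every $\min_{\Gamma_m}t_\Gamma$. Then $\phi(\cdot,\eps_m)$ is $C^3$ on the submanifold $\{t_\Gamma>\eps_m\}\supseteq\Gamma_m$.

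Models of $Q_m$ with different supports lie in disjoint compact pieces. Their distance is thus bounded below, and $\kl(x,y)\ge(x-y)^2/2$ gives $A_m$.
\end{proof}

\begin{theorem}[attainable allocations]\label{thm:main}
Let $\omega:\Theta\to\Sigma_K$ and $b:\Theta\to\R^K$ be tame, with $\sum_kb_k=0$. Let $S=\supp\omega$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Some algorithm satisfies
\begin{equation}\label{eq:expansion}
\E_\ell N=T\omega(\ell)+b(\ell)\log T+o(\log T)\qquad\text{for every }\ell\in\Theta
\end{equation}
if and only if $b^\out(\ell)\in\cM(\omega(\ell),\ell)$ for every $\ell\in\Theta$.
\item Some algorithm satisfies \eqref{eq:expansion} and has $N/T\to\omega(\ell)$ in probability for every $\ell$ if and only if $b^\out(\ell)\in\cC(\ell)$ for every $\ell$.
\item For any sequence $\psi(T)\to\infty$, and with no further condition on $\omega$, some algorithm satisfies $\E_\ell N=T\omega(\ell)+o(\psi(T)\log T)$ for every $\ell$.
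\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (a) and (b) is Theorem~\ref{thm:lb}.

For sufficiency in (a), choose tame maps $\eta^j$ with $\eta^j(\ell)\in\cC_j(\ell)$ for $j\in S(\ell)$ and $b^\out=\sum_j\omega_j\eta^j$. In (b), take $\eta^j=b^\out$ and use the steady variant. Lemma~\ref{lem:cells} gives sets $Q_m$ on which this input is regular. Apply Proposition~\ref{prop:dtc} on $Q_m$ with $\alpha=1/m$. It gives an algorithm whose guarantee holds for $T\ge T_m$, and we may take $T_m$ strictly increasing. Run the $m$-th algorithm when $T_m\le T<T_{m+1}$. Each $\ell$ lies in $Q_m$ for all large $m$, so the claims follow.

For (c), use on $Q_m$ the input $\eta^j=A_m\one^\out$ and $b=A_m(\one-K\omega)$. Take $T_m$ so large that $KA_m+1\le\sqrt{\psi(T)}$ for $T\ge T_m$.
\end{proof}

Part (c) applies, for example, to tame selections of the Nash, Kalai--Smorodinsky and leximin mixtures. Each can be delivered in expectation with barely more than logarithmic error.

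\section{Regret minimization}\label{sec:regret}

Fix an objective $F$, and let $S(\ell)$ be the union of the supports of the optimal weights. By convexity, some optimal weight has support exactly $S(\ell)$. With $\inf\emptyset=\infty$, define
\begin{align*}
c(\ell)&\eqdef\inf\big\{G_\ell(v):\ v\in\R_+^K,\ w\in\Omega(\ell),\ v^\out\in\cM(w,\ell)\big\},\\
c^\cap(\ell)&\eqdef\inf\big\{G_\ell(v):\ v\in\R_+^K,\ v^\out\in\cC(\ell)\big\}\ \ge\ c(\ell).
\end{align*}

\subsection{Problem-dependent lower bound}

Call $F$ \emph{sharp} if for each $\ell\in\Theta$ there is $\sigma>0$ such that $G_\ell(w)\ge\sigma\|w^\out\|_1$ on $\Sigma_K$. Every objective that is piecewise affine in $w$ is sharp. Indeed, it suffices to check the finitely many vertices of the pieces, and $G_\ell(w)=0$ implies $w^\out=0$. This covers $F_\infty$, sums of the largest relative losses and generalized Gini indices. For a differentiable objective, sharpness is strict complementarity.

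\begin{theorem}\label{thm:reglb}
Let $F$ be sharp. Every consistent algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\bR_T(\ell)}{\log T}\ge c(\ell)\qquad\text{for every }\ell\in\Theta .
\]
If $\ell$ has a unique optimal weight and $R_T(\ell)=o(T)$, the same holds at $\ell$ with $c^\cap(\ell)$.
\end{theorem}

\begin{proof}
Sharpness and consistency give the hypothesis of Theorem~\ref{thm:lb}. Suppose that the lower limit is finite, and take a sequence of horizons that attains it. By sharpness, $\E_\ell N^\out/\log T$ is bounded along this sequence. Pass to a subsequence on which it tends to some $\bar\eta$ and $\E_\ell N/T$ tends to some $w$. Then $w\in\Omega(\ell)$, and $\bar\eta\in\cM(w,\ell)$ by Theorem~\ref{thm:lb}.

For $\eps>0$, the vector $v=\E_\ell N/\log T+\eps\one$ eventually satisfies $v^\out\ge\bar\eta$. By upward closure and subadditivity,
\[
c(\ell)\le G_\ell(v)\le\bR_T(\ell)/\log T+\eps\,G_\ell(\one).
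\]
Let $T\to\infty$ and then $\eps\to0$.

In the second case, $N/T$ tends in probability to the optimal weight, whose support is $S(\ell)$. So $\bar\eta\in\cC(\ell)$, and the same argument applies.
\end{proof}

\subsection{Asymptotically optimal algorithms}

\begin{theorem}\label{thm:regub}
For every objective $F$ there is a consistent algorithm with
\[
\limsup_{T\to\infty}\frac{\bR_T(\ell)}{\log T}\le c(\ell)\qquad\text{for every }\ell\in\Theta .
\]
There is also a consistent algorithm that satisfies this with $c^\cap(\ell)$ and has $R_T(\ell)=o(T)$ for every $\ell$.
\end{theorem}

\begin{proof}
Choose a tame optimal weight $w^\circ(\ell)$ with support $S(\ell)$. Where $c(\ell)<\infty$, choose $w\in\Omega(\ell)$, $v$ and $\eta^1,\dots,\eta^K$ as tame functions of $(\ell,\eps)$ such that
\[
\eta^j\in\cC_j(\ell)\text{ if }w_j>0,\qquad v^\out=\sum_jw_j\eta^j,\qquad G_\ell(v)\le c(\ell)+\eps .
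\]
Where $c(\ell)=\infty$, take $w=w^\circ$ and $v=\eta^j=0$. Apply Lemma~\ref{lem:cells} to all these maps together with the indicator of $\{c=\infty\}$.

At stage $m$, evaluate them at $\eps_m$. Put $\theta=1/(mA_m)$ where $c<\infty$ and $\theta=1$ elsewhere. Define
\[
\omega=(1-\theta)w+\theta w^\circ,\qquad\bar v=(1-\theta)v+\theta A_m\one,\qquad b=\bar v-\|\bar v\|_1\,\omega ,
\]
\[
\bar\eta^j=\frac{(1-\theta)w_j\,\eta^j+\theta w^\circ_jA_m\one^\out}{\omega_j}\ \text{ for }j\in S(\ell),\qquad\bar\eta^j=0\ \text{ otherwise}.
\]
The weight $\omega$ is optimal and has support $S(\ell)$. The tuple $(\omega,b,\bar\eta^1,\dots,\bar\eta^K)$ is regular on $Q_m$. It satisfies \eqref{eq:input} because $\cC^{Q_m}_j(\ell)$ is convex.

Combine the algorithms of Proposition~\ref{prop:dtc} with $\alpha=1/m$, as in the proof of Theorem~\ref{thm:main}. Require in addition that $\log T_m\ge\max_{Q_m}\|\bar v\|_1$. For $T\ge T_m$,
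\[
T\omega+b\log T=(T-\|\bar v\|_1\log T)\,\omega+\bar v\log T
\]
is a nonnegative combination, and $G_\ell(\omega)=0$. Fix $\ell$. For large $m$ and $T_m\le T<T_{m+1}$, subadditivity and the Lipschitz property give
\[
\bR_T(\ell)\le\big(G_\ell(\bar v)+O(1/m)\big)\log T .
\]
This is $O(\log^2T)$, so the algorithm is consistent. If $c(\ell)<\infty$, then $G_\ell(\bar v)\le c(\ell)+\eps_m+G_\ell(\one)/m$, which proves the first claim.

For the second claim, take $\omega=w^\circ$. Let $\bar v$ be a tame $\eps_m$-minimizer in the definition of $c^\cap$, or $A_m\one$ where $c^\cap=\infty$. Put $\bar\eta^j=\bar v^\out$ for all $j$, and repeat the argument with the steady variant. Then also $\E_\ell|N/T-w^\circ(\ell)|\to0$, so $R_T(\ell)=o(T)$.
\end{proof}

\subsection{The $\ell^\infty$-norm of relative losses}

Let $F=F_\infty$. For $\lambda\in\Sigma_d$, the reduced cost of arm $k$ is $\Delta_k(\lambda)\eqdef\sum_i\lambda_i\ell^{(i)}_{k|\star}-F^\star(\ell)$. The set of dual optima is $\Lambda(\ell)\eqdef\{\lambda\in\Sigma_d:\Delta_k(\lambda)\ge0\text{ for all }k\}$.

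\begin{theorem}\label{thm:linf}
There is an algorithm with $\bR_T(\ell)=(c(\ell)+o(1))\log T$ for every $\ell\in\Theta$, and no consistent algorithm has a smaller coefficient at any $\ell$. Moreover, $c(\ell)\le c^\cap(\ell)<\infty$ for every $\ell$, and
\begin{equation}\label{eq:dual}
c(\ell)=\inf_{w\in\Omega(\ell)}\ \inf_{\eta\in\cM(w,\ell)}\ \max_{\lambda\in\Lambda(\ell)}\ \sum_k\eta_k\Delta_k(\lambda).
\end{equation}
When $\Omega(\ell)$ and $\Lambda(\ell)$ are singletons, this is \eqref{eq:formula}.
\end{theorem}

\begin{proof}
As $F_\infty$ is sharp, Theorems~\ref{thm:reglb} and~\ref{thm:regub} both apply. We have $G_\ell(v)=\max_{\lambda\in\Sigma_d}\sum_kv_k\Delta_k(\lambda)$. For $\eta\ge0$, linear programming duality gives
\[
\min_{v\ge\eta}G_\ell(v)=\max_{\lambda\in\Lambda(\ell)}\sum_k\eta_k\Delta_k(\lambda).
\]
Together with upward closure, this proves \eqref{eq:dual}.

For finiteness, it suffices to show that each $\Alt_j(\ell)$ is bounded away from $\ell$. A large multiple of $\one^\out$ then lies in $\cC(\ell)$. Suppose instead that $\ell^m\in\Alt_j(\ell)$ tends to $\ell$. Choose $w^m\in\Omega(\ell^m)$. By continuity of $F_\infty$, we may assume that $w^m\to w\in\Omega(\ell)$.

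Let $w^\circ$ lie in the relative interior of $\Omega(\ell)$. Its support is $S(\ell)$. Put $\tilde w^m=w^m+w^\circ-w$. This vector tends to $w^\circ$ and agrees with $w^m$ outside $S(\ell)$. So for large $m$ it lies in $\Sigma_K$ and has $\tilde w^m_j>0$. We bound its $i$-th relative loss under $\ell^m$.
\begin{itemize}[leftmargin=*]
\item Suppose that the $i$-th relative loss of $w^\circ$ under $\ell$ is below $F^\star(\ell)$. By continuity, that of $\tilde w^m$ under $\ell^m$ is eventually below $F^\star(\ell^m)$.
\item Otherwise, the $i$-th relative loss equals $F^\star(\ell)$ on all of $\Omega(\ell)$. Hence $\sum_k(w^\circ_k-w_k)\ell^{(i)}_k=0$. This also holds under $\ell^m$, which agrees with $\ell$ on $S(\ell)$. So $\tilde w^m$ and $w^m$ have the same $i$-th relative loss under $\ell^m$, and it is at most $F^\star(\ell^m)$.
\end{itemize}
Thus $\tilde w^m\in\Omega(\ell^m)$ for large $m$. Then $j\in S(\ell^m)$, a contradiction.
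\end{proof}

\paragraph{The two constants differ.}
Take unit-variance Gaussian losses and $\Theta=[0,1]^{2\times4}$. For the model $\ell(z)$ of Table~\ref{tab} we have $F^\star=\frac14-\frac z2$ and
\begin{equation}\label{eq:example}
G_{\ell(z)}(v)=\tfrac{1+2z}4\,v_1+\tfrac14\,v_2+\tfrac12\big|\delta(v_4-v_3)-z\|v\|_1+v_2-(1-z)v_1\big| .
\end{equation}
At $\ell=\ell(0)$ the optima are unique, $\omega^\star=(0,0,\frac12,\frac12)$ and $\Delta_1=\Delta_2=\frac14$. Since $\ell(\delta)\in\Alt_3(\ell)$, every $\eta\in\cC_3(\ell)$ has $\eta_1\ge2/\delta^2$.

Conversely, let $\ell'\in\Theta$ agree with $\ell$ on arms 3 and 4, with $|\ell'-\ell|\le1/8$ and $\ell'^{(1)}_1<\delta$. Its Pareto front joins arms $1,3,4,2$ in this order. The first relative loss minus the second is negative at arm~1 and positive at arm~4. So the optimum lies strictly between these arms and uses arm~3. It follows that $(2/\delta^2,128,0,0)\in\cC_3(\ell)$. Arm~4 is symmetric, and we obtain
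\[
\frac1{2\delta^2}\le c(\ell)\le\frac1{2\delta^2}+32,\qquad c^\cap(\ell)=\frac1{\delta^2}.
\]
For small $\delta$, drawing one arm and checking that arm only saves nearly half of the regret.

\paragraph{The ex-post regret.}
\citet{shang2020} suggested alternatives that have a different optimal weight. Such models can be arbitrarily close to $\ell$. They do not obstruct logarithmic ex-ante regret. They do rule out logarithmic ex-post regret, by a variant of the two-point argument in that paper.

\begin{proposition}\label{prop:expost}
Consider the Gaussian models $\ell(z)$, with $z$ in a closed subinterval of $[0,\delta]$ of length $\zeta>0$. Every algorithm satisfies
\[
\sup_zR_T(\ell(z))\ge\frac T{32}\min\Big\{2\zeta,\ \big(\sup_z\bR_T(\ell(z))\big)^{-1/2}\Big\}.
\]
If $a<2/3$, no algorithm has $R_T(\ell(z))=O(T^a)$ for each $z\in[0,\delta]$.
\end{proposition}

\begin{proof}
Write $R$ and $\bR$ for the two suprema. By \eqref{eq:example}, $\E N_1\le4\bR$, and the estimator $\hat z=\delta(N_4-N_3)/T$ satisfies $\E|\hat z-z|\le4R/T$. Take two values of $z$ at distance $\eps=\min\{\zeta,\frac12\bR^{-1/2}\}$. The divergence between the two laws of the history is at most $2\bR\eps^2\le\frac12$. Their total variation distance is therefore at most $\frac12$. So $\E|\hat z-z|\ge\eps/4$ at one of the two values, and $R\ge T\eps/16$.

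Suppose that $R_T(\ell(z))=O(T^a)$ for each $z$. Each $R_T(\ell(z))$ is continuous in $z$, so by Baire's theorem the bound is uniform on some interval. Since $\bR\le R$, the first claim forces $a\ge2/3$.
\end{proof}

\section{Discussion}

We characterized the tame allocations that a bandit algorithm can deliver in expectation, up to $o(\log T)$ pulls. This gives the exact problem-dependent ex-ante regret for relative losses and for all sharp objectives. At this order, the learner pays only to verify that the arms it plays belong to the optimal mixture. Their proportions cost nothing.

Several questions remain. The algorithm \DTC{} needs the horizon, and we claim neither computational efficiency nor a worst-case bound for it. The algorithm of Appendix~\ref{app} has both, but it does not attain $c(\ell)$. We do not know whether one algorithm can have all these properties. For objectives that are not sharp, Theorem~\ref{thm:regub} still holds, but we have no matching lower bound.

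\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2014)]{agrawal2014} S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem[Blanchet and Glynn(2015)]{blanchet2015} J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem[Burnetas et~al.(2017)]{burnetas2017} A.~Burnetas, O.~Kanavetas and M.~Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. \emph{Probab.\ Engrg.\ Inform.\ Sci.}, 2017. arXiv:1509.02857.
\bibitem[Busa-Fekete et~al.(2017)]{busa2017} R.~Busa-Fekete, B.~Sz\"or\'enyi, P.~Weng and S.~Mannor. Multi-objective bandits: Optimizing the generalized Gini index. \emph{ICML}, 2017.
\bibitem[Degenne and Koolen(2019)]{degenne2019} R.~Degenne and W.~Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
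\bibitem[Dong and Ma(2023)]{dong2023} K.~Dong and T.~Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023. arXiv:2206.02326.
\bibitem[van den Dries and Miller(1994)]{dries1994} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel J.\ Math.}, 85, 1994.
\bibitem[van den Dries and Miller(1996)]{dries1996} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math.\ J.}, 84, 1996.
\bibitem[Drugan and Now\'e(2013)]{drugan2013} M.~Drugan and A.~Now\'e. Designing multi-objective multi-armed bandits algorithms: A study. \emph{IJCNN}, 2013.
\bibitem[Dughmi et~al.(2017)]{dughmi2017} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem[Flajolet and Jaillet(2015)]{flajolet2015} A.~Flajolet and P.~Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.
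\bibitem[Garivier et~al.(2019)]{garivier2019} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Math.\ Oper.\ Res.}, 44, 2019.
\bibitem[Graves and Lai(1997)]{graves1997} T.~Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J.\ Control Optim.}, 35, 1997.
\bibitem[Guan and Xu(2026)]{guan2026} C.~Guan and M.~Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
\bibitem[Keane and O'Brien(1994)]{keane1994} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Trans.\ Model.\ Comput.\ Simul.}, 4, 1994.
\bibitem[Koskela et~al.(2025)]{koskela2025} J.~Koskela, T.~Karvonen, K.~{\L}atuszy\'nski and D.~Span\`o. A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941, 2025.
\bibitem[Lai and Robbins(1985)]{lai1985} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 6, 1985.
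\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore2017} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Li et~al.(2021)]{li2021} X.~Li, C.~Sun and Y.~Ye. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. \emph{ICML}, 2021.
\bibitem[Nacu and Peres(2005)]{nacu2005} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann.\ Appl.\ Probab.}, 15, 2005.
\bibitem[Paes Leme and Niazadeh(2026)]{paesleme2026} R.~Paes Leme and R.~Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
\bibitem[Rhee and Glynn(2015)]{rhee2015} C.-H. Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.}, 63, 2015.
\bibitem[Sankararaman and Slivkins(2021)]{sankararaman2021} K.~A. Sankararaman and A.~Slivkins. Bandits with knapsacks beyond the worst case. \emph{NeurIPS}, 2021.
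\bibitem[Shang et~al.(2020)]{shang2020} X.~Shang, H.~Shao and J.~Qian. Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses. arXiv preprint, October 2020.
\bibitem[Tossou et~al.(2019)]{tossou2019} A.~Tossou, C.~Dimitrakakis, J.~Rzepecki and K.~Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.
\end{thebibliography}

\appendix

\section{A simple algorithm with a finite-time bound and its analysis}\label{app}

Here $F=F_\infty$ and $\ell\in[0,1]^{d\times K}$. We assume only that the loss vectors are independent across pulls, identically distributed for each arm, and have $1$-sub-Gaussian coordinates. Lemma~\ref{lem:debias} uses nothing more.

\subsection{A perturbation lemma}

A \emph{basis} consists of an arm $\star_i$ for each $i\in[d]$ and of sets $S\subseteq[K]$, $\mathcal B\subseteq[d]$ of equal size. For a matrix $x$, let $x_{|\star}$ have entries $x^{(i)}_k-x^{(i)}_{\star_i}$, and put
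\[
M(x)=\begin{pmatrix}x_{|\star}[\mathcal B,S]&-\one\\ \one^\top&0\end{pmatrix}.
\]
When $M(x)$ is invertible, there are unique vectors $h(x)$ and $\lambda(x)$, supported in $S$ and $\mathcal B$ and summing to one, and a unique number $f(x)$, such that
\[
(x_{|\star}h)_i=f\quad(i\in\mathcal B),\qquad(\lambda^\top x_{|\star})_k=f\quad(k\in S).
\]
The \emph{margins} of the basis are
\begin{gather*}
h_k\ \ (k\in S),\qquad\lambda_i\ \ (i\in\mathcal B),\qquad x^{(i)}_k-x^{(i)}_{\star_i}\ \ (k\ne\star_i),\\
f-(x_{|\star}h)_i\ \ (i\notin\mathcal B),\qquad(\lambda^\top x_{|\star})_k-f\ \ (k\notin S).
\end{gather*}
We call $x$ \emph{non-degenerate} if some basis has only positive margins. By complementary slackness, that basis is unique and $h(x)$ is the unique optimal weight. Let $\mu\le1$ be the smallest margin. Let $\chi\ge1$ be the sum of the absolute entries of $M(x)^{-1}$. The \emph{gap} of $x$ is $g(x)\eqdef\mu/\chi$.

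A matrix in which one arm strictly minimizes every row also counts as non-degenerate. In that case $h$ is constant, $\chi=1$, and $\mu$ is the least of $1$ and the differences $x^{(i)}_k-x^{(i)}_{\star_i}$ for $k\neq\star_i$. For all other matrices, put $g(x)=0$.

Almost every model is non-degenerate. Indeed, when $F^\star>0$ the problem is equivalent to the linear program $\max\{\one^\top u:x_{|\star}u\le\one,\ u\ge0\}$. Scaling the rows and columns of $x_{|\star}$ by generic positive factors preserves its zeros and amounts to taking a generic right-hand side and objective. Such a program is non-degenerate, and Fubini's theorem gives the claim.

\begin{lemma}\label{lem:pert}
Let $x\in[0,1]^{d\times K}$ be non-degenerate, with parameters $\mu,\chi$. Every $x'\in B(x,g(x)/16)$ is non-degenerate with the same basis. Its margins are at least $\mu/2$, and $g(x')\ge g(x)/4$. On this ball, $\|Dh\|\le4\chi$ and $\|D^3h\|\le6(4\chi)^3$.
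\end{lemma}

\begin{proof}
The case of a common best arm is immediate. Otherwise let $t=|x'-x|$. The matrix $E=M(x')-M(x)$ has entries at most $2t$ in absolute value and vanishes outside the upper left block. Since $2\chi t\le1/8$, the Neumann series shows that $M(x')$ is invertible, and that the absolute entries of its inverse sum to at most $2\chi$.

The change in $(h,f)$ is $-M(x')^{-1}E(h,f)$, whose $\ell^1$-norm is at most $4\chi t$. The same bound holds for $(\lambda,f)$. So every margin changes by at most $8\chi t\le\mu/2$.

Finally, the $q$-th derivative of $(h,f)$ in unit directions is a signed sum of $q!$ products $M^{-1}E_1\cdots M^{-1}E_q(h,f)$, where each $E_i$ has entries at most $2$ in absolute value. Each product has $\ell^1$-norm at most $(4\chi)^q$.
\end{proof}

\subsection{The algorithm}

Let $L_T=\log(2dKT^2)$ and $\rho_{\min}=(KL_T/T)^{1/3}$.

\begin{algorithm}[ht]
\caption{Explore, then debias}\label{alg:simple}
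For $\rho=\frac12,\frac14,\frac18,\dots$, until a commitment is made:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Take a batch of size $n(\rho)$ and clip its entries to $[0,1]$. Call the result $x$.
\item If $g(x)\ge200\rho$, commit to the output of $\Deb(h,\rho)$, where $h$ is the map given by the basis of $x$.
\item Otherwise, if $\rho\le\rho_{\min}$, commit to an optimal weight of $x$.
\end{enumerate}
\end{algorithm}

Each epoch solves one linear program and inverts one matrix. The Taylor polynomials in \Deb{} are the first three terms of a Neumann series. So the algorithm runs in polynomial time.

\subsection{Analysis}

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that Algorithm~\ref{alg:simple} satisfies, for all $T$ and $\ell$,
\[
\bR_T(\ell)\le C\min\Big\{\frac{KL_T}{g(\ell)^2},\ (KL_T)^{1/3}\,T^{2/3}\Big\}.
\]
\end{theorem}

\begin{proof}
The right-hand side equals $CKL_T/\max\{g(\ell),\rho_{\min}\}^2$. The function $G_\ell$ is $1$-Lipschitz for the $\ell^1$-norm. In particular $\bR_T\le T$, so we may assume that $\rho_{\min}<1$. By convexity, it suffices to bound $G_\ell$ at the conditional expectation of $N$ given the batches of Step~1.

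There are at most $1+\log_2T$ epochs. By \eqref{eq:conc}, the event that some epoch has $|x-\ell|>\rho$ contributes $O(1)$. We work outside this event. By Lemma~\ref{lem:pert}, the condition of Step~2 holds whenever $\rho\le g(\ell)/800$. So the last radius satisfies $\rho\ge\frac12\max\{g(\ell)/800,\rho_{\min}\}$. The epochs use $O(KL_T/\rho^2)$ pulls in total.

Suppose that the algorithm stops in Step~2, and let $\mu,\chi$ be the parameters of $x$. Then $B(\ell,\rho)\subseteq B(x,g(x)/16)$, so $h(\ell)$ is optimal for $\ell$. Take $\gamma=4\chi\rho\le\mu/50$. By Lemma~\ref{lem:pert}, on $B(\ell,\rho)$ we have $|h-h(\ell)|\le\gamma$ and $\rho^3\|D^3h\|\le6\gamma^3\le\gamma$. Also $h_j(\ell)\ge\mu/2\ge25\gamma$ on the support. Lemma~\ref{lem:debias} and \eqref{eq:commit} now bound the conditional regret by $O(KL_T/\rho^2)$.

Suppose that it stops in Step~3. Since $|F_\infty(\cdot,x)-F_\infty(\cdot,\ell)|\le2\rho$, the chosen weight costs at most $4\rho$ per round. As $\rho\le\rho_{\min}$, we have $T\rho\le KL_T/\rho^2$. The conditional regret is again $O(KL_T/\rho^2)$.

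The lower bound on $\rho$ completes the proof.
\end{proof}

The proof of the $\Omega(T^{2/3})$ bound of \citet{shang2020} bounds the regret below by a linear function of the pull counts. It therefore applies to $\bR_T$ as well, so the worst-case exponent in Theorem~\ref{thm:finite} is optimal.

\end{document}
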